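# Competitive Gradients Are Exponentially Stronger than Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $\alpha$-coherent zero-sum games, the class introduced with competitive gradient optimization (CGO), can be solved without the mixed Hessian. For $\alpha=0$ they can, by the extragradient method. We show that for every $\alpha>0$ they cannot. Consider strictly $\alpha$-coherent games with $L$-Lipschitz gradient whose only stationary point is a global saddle point within distance $D$ of the origin. Any algorithm that uses exact values and gradients needs $\exp((LD/\epsilon)^{\Omega(1)})$ queries to find an $\epsilon$-stationary point. With the mixed Hessian, $O((1+\alpha^2L^2)^2L^2D^2/\epsilon^2)$ queries suffice in every dimension. The separation persists for games with a polynomially Lipschitz Hessian when the oracle has inverse-polynomial precision. The lower bound comes from a reduction that disguises an arbitrary smooth game as a strictly $\alpha$-coherent one.

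## 1 Introduction

Consider two players who simultaneously solve
$$\min_{x\in\mathbb R^m}f(x,y),\qquad \max_{y\in\mathbb R^n}f(x,y),$$
where $f$ is smooth but need not be convex-concave. Write $z=(x,y)$. Extending the competitive gradient descent of Schäfer and Anandkumar (2019), Vyas and Azizzadenesheli (2022) replace the descent-ascent field $g_0=(\nabla_xf,-\nabla_yf)$ by the competitive gradient
$$g_\alpha=(I+\alpha A)^{-1}g_0,\qquad A=\begin{bmatrix}0&B\\-B^\top&0\end{bmatrix},\qquad B=\nabla^2_{xy}f .$$
Their notion of $\alpha$-coherence rests on the inequality
$$\langle g_\alpha(z),z-z^*\rangle\ge0\quad\text{for all }z. \tag{$\alpha$-MVI}$$
At $\alpha=0$ this is the Minty condition, under which gradient methods find stationary points efficiently.

It is natural to ask whether second derivatives are needed to *solve* an $\alpha$-coherent game, or only to *define* one. Known examples show that particular gradient methods cycle where CGO converges, but they leave room for a better gradient method. Indeed, $\alpha$-MVI has strong consequences that involve only $f$ and $\nabla f$ (Section 4.2). We show that no efficient gradient method exists. Our contributions are the following.

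- We give an extragradient variant of CGO with a **dimension-free $O(1/\epsilon^2)$ bound for every $\alpha$**. It needs no Lipschitz assumption on the Hessian (Theorem 1).
- We show that for first-order algorithms, **strictly $\alpha$-coherent games are as hard as arbitrary smooth games**, up to a polynomial change of accuracy, for every $\alpha>0$ (Theorem 2).
- Combining this with known lower bounds for arbitrary games, we obtain an **exponential separation between the gradient oracle and the mixed-Hessian oracle** (Theorem 3).

## 2 Related works

**Tractable classes.** Mertikopoulos et al. (2019) prove convergence of extragradient methods under coherence. First-order methods are also efficient under the weak Minty condition with a small parameter (Diakonikolas et al., 2021). Under the Minty condition they can even run in time polynomial in the dimension and $\log(1/\epsilon)$ (Anagnostides et al., 2025).

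For $\alpha$-coherent games, Vyas and Azizzadenesheli (2022) bound the average of $\|g_\alpha\|^2$ over $N$ steps of optimistic CGO by $O(1/N)$. They assume that $f$, $\nabla f$ and $\nabla^2f$ are Lipschitz and that $\alpha$ is small in terms of these constants. Vyas and Bullins (2023) apply higher-order extragradient methods to a smooth field $g_\alpha$. They also find numerically a game that satisfies $\alpha$-MVI but not their weak Minty condition. Neither paper gives an oracle lower bound.

**Lower bounds.** Brouwer fixed points require exponentially many queries (Hirsch et al., 1989; Babichenko, 2016). Daskalakis et al. (2021) transfer this to min-max problems with joint constraints. Bernasconi et al. (2026), building on Bernasconi and Castiglioni (2026), do so for product constraints, and we use their theorem as a black box. Their games remain hard for oracles of every fixed order, so they do not separate oracles. We carry their first-order bound into a class that is easy at second order. In minimization the known gap between first- and second-order methods is polynomial (Carmon et al., 2021). We know of no earlier exponential gap for a standard class of smooth games.

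**Techniques.** Theorem 1 adapts the extragradient and separating-hyperplane arguments of Korpelevich (1976) and Solodov and Svaiter (1999). Changing top-order derivatives by small, fast oscillations is the idea of convex integration (Nash, 1954; Gromov, 1986). A cone with a hidden channel was used by Kornowski and Shamir (2021) in nonsmooth minimization; here it appears as a derivative of the game. Hiding a random direction in high dimension goes back to Nemirovski and Yudin (1983).

## 3 Preliminaries

Norms are Euclidean or operator norms. In any dimension we write $Q(x,y)=\frac12(\|x\|^2-\|y\|^2)$. The letter $C$ denotes absolute constants that may change between occurrences.

The competitive gradient $g_\alpha=(v_x,v_y)$ is the solution of
$$v_x=\nabla_xf-\alpha Bv_y,\qquad v_y=-\nabla_yf+\alpha B^\top v_x. \tag{1}$$
Since $A$ is antisymmetric,
$$\|(I+\alpha A)^{-1}\|\le1,\qquad \langle g_\alpha,g_0\rangle=\|g_\alpha\|^2,\qquad \|g_0\|^2\le(1+\alpha^2\|B\|^2)\|g_\alpha\|^2. \tag{2}$$
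For two games $f$ and $\tilde f$, the resolvent identity gives
$$\|\tilde g_\alpha-g_\alpha\|\le\|\nabla\tilde f-\nabla f\|+\alpha\|\tilde B-B\|\,\|\nabla f\|. \tag{3}$$

**Definition 3.1 (Strictly $\alpha$-coherent games).** The class $\mathcal C_\alpha(L,D)$ consists of the $C^\infty$ games with $\|\nabla^2f\|\le L$ for which some $z^*$ with $\|z^*\|\le D$ satisfies:

- $\langle g_\alpha(z),z-z^*\rangle>0$ for all $z\ne z^*$;
- $f(x^*,y)<f(x^*,y^*)<f(x,y^*)$ for all $x\ne x^*$ and $y\ne y^*$.

Then $z^*$ is the only zero of $g_\alpha$ and the only min-max point. Hence these games are strictly $\alpha$-coherent in the sense of Vyas and Azizzadenesheli.

**Definition 3.2 (First-order algorithms).** A first-order algorithm knows the dimension and the parameters of the class. It queries arbitrary points adaptively, possibly at random, and receives $j^1f(z):=(f(z),\nabla f(z))$. It finds an $\epsilon$-stationary point if some query satisfies $\|\nabla f(z)\|\le\epsilon$. For $0<\varsigma\le1$, a *$\varsigma$-inexact* oracle may make arbitrary errors of size $\varsigma LD^2$ in the value and $\varsigma LD$ in the gradient.

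**Definition 3.3 (Unstructured games).** For $R\ge10$, the class $\mathcal G(R)$ consists of the games $f_0=Q+h_0$ on $\mathbb R^d\times\mathbb R^d$ with $d\le R$, where $h_0$ vanishes outside the ball of radius $R$ and has $R$-Lipschitz gradient. To *solve* such a game is to find a $(1/R)$-stationary point.

## 4 Motivation

### 4.1 Oscillations steer CGO

**Example 4.1.** On $\mathbb R^2\times\mathbb R$, let $f=x_1-\lambda^2c$ with $c=\cos((x_1+x_2+y)/\lambda)$. The gradient is $(1,0,0)+O(\lambda)$, but $B=c\,(1,1)^\top$. By (1), the $x_2$-component of $g_\alpha$ is
$$-\frac{\alpha^2c^2}{1+2\alpha^2c^2}+O(\lambda).$$
Thus CGO drifts in a direction that the gradient barely sees. If $z^*$ lies far away in that direction, the drift makes a large positive contribution to $\alpha$-MVI, except near the zeros of $c$.

### 4.2 A first-order consequence of $\alpha$-coherence

The exception in Example 4.1 reflects a real obstruction. Eliminating $v_x$ from (1) gives
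$$(I+\alpha^2B^\top B)\,v_y=-\nabla_y\Psi,\qquad \Psi:=f-\tfrac\alpha2\|\nabla_xf\|^2. \tag{4}$$
At a critical point of $\Psi(x,\cdot)$ we therefore have $v_y=0$, and $\alpha$-MVI reduces to
$$\langle\nabla_xf,x-x^*\rangle\ge0 .$$
The function $\Psi$ is computable from first-order information. Moreover, a strict local maximum of $\Psi(x,\cdot)$ survives every sufficiently $C^1$-small perturbation of $f$. An algorithm that could find such maxima would obtain halfspaces containing $x^*$.

Oscillations alone therefore cannot give a lower bound. The critical points of $\Psi(x,\cdot)$, and those of its analogue for the other player, must be hidden as well.

## 5 Complexity results for $\alpha$-coherent games

We first give the upper bound, then the reduction and the lower bound. Complete proofs are in the appendices.

### 5.1 Complexity with the mixed Hessian

Let $\kappa=\sqrt{1+\alpha^2L^2}$ and $\eta=1/(3\kappa L)$. Starting at $z_0=0$, extrapolate with the plain gradient and update with the competitive one:
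$$z_{t+\frac12}=z_t-\eta\,g_0(z_t),\qquad z_{t+1}=z_t-\tfrac\eta2\,g_\alpha(z_{t+\frac12}). \tag{5}$$

**Theorem 1.** *Let $\alpha\ge0$. Suppose that $f$ is $C^2$, that $\|\nabla^2f\|\le L$, and that $\alpha$-MVI holds at some $z^*$ with $\|z^*\|\le D$. Then*
$$\sum_{t\ge0}\|\nabla f(z_{t+\frac12})\|^2\le36\kappa^4L^2D^2 .$$
*If $\epsilon\le LD$ and both vectors in (5) are computed with error at most $\epsilon^2/(48\kappa^3LD)$, an $\epsilon$-stationary point still occurs within $288\kappa^4L^2D^2/\epsilon^2+1$ steps.*

*Proof sketch.* The identity $\langle g_\alpha,g_0\rangle=\|g_\alpha\|^2$ lets the Lipschitz continuity of $g_0$ replace that of $g_\alpha$ in the extragradient argument. See Appendix A. ∎

### 5.2 Complexity without the mixed Hessian

Let $\alpha>0$ and put $\Gamma=\alpha L+1/(\alpha L)$. We consider two settings.

- **(a)** The oracle is exact, and the game is any member of $\mathcal C_\alpha(L,D)$ of dimension at most $LD/\epsilon$.
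- **(b)** The oracle is $\varsigma$-inexact. The game is as in (a), and in addition its Hessian is Lipschitz with constant $\frac LD\big(\frac{LD}{\epsilon\varsigma}\big)^{C_0}$.

Here $C_0$ is the absolute constant of the next theorem.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $R\ge10$, $N\ge3$ and $LD/\epsilon\ge(\Gamma R\log N)^{C_0}$. Suppose that, in setting (a) or in setting (b), a first-order algorithm finds an $\epsilon$-stationary point with $N$ queries and probability at least $3/4$. Then a first-order algorithm solves every game in $\mathcal G(R)$ with $N$ queries and probability at least $2/3$. If the first algorithm is deterministic, so is the second.*

*Proof sketch.* Starting from $f_0\in\mathcal G(R)$, we proceed in four steps.

1. We add variables in which $\Psi$ has a conical peak, and remove the peak by a channel in a random direction. Then neither $v_x$ nor $v_y$ vanishes in the central region, except near solutions of $f_0$ and at the hidden end of a channel.
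2. We put a saddle point far away in a second random direction. The gradient reveals this direction only at the exceptional points of step 1 and in a region that queries are unlikely to hit.
3. At the points where $\alpha$-MVI still fails, both players move. There we add oscillations driven by both players, with phases chosen so that they never vanish together.
4. We add a small Gaussian perturbation, which prevents even exact queries from detecting the oscillations.

The resulting oracle can be simulated from $f_0$ until $f_0$ is solved. See Appendices B–D. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every $\alpha>0$ with $LD/\epsilon\ge\Gamma^C$. In either setting, every first-order algorithm that finds an $\epsilon$-stationary point with probability at least $3/4$ needs*
$$N\ge\exp\big((LD/\epsilon)^c\big)$$
*queries.*

The proof is in Appendix E. We note three points about the scope of the result.

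First, fix any $\alpha L>0$, however small, and let $\epsilon\to0$. The first-order complexity is exponential in a power of $1/\epsilon$. At $\alpha=0$ it is $O(1/\epsilon^2)$, since (5) is then a first-order method.

Second, setting (b) allows $\varsigma=(\epsilon/LD)^{100}$. All parameters of the problem are then polynomial, and Theorem 1 tolerates much larger errors than this.

Third, the two settings cannot be merged. With exact gradients *and* a known Lipschitz constant for the Hessian, finite differences implement (5) with $O(m+n)$ gradients per step. Theorem 3 shows that giving up either assumption has an exponential cost.

## 6 Conclusion

For every positive $\alpha$, the mixed Hessian used by CGO turns an exponential query problem into a polynomial one. In particular, no class on which first-order methods are efficient can contain the $\alpha$-coherent games with polynomially related parameters. We have not optimized the exponent $c$. It remains open to determine, as a function of $\alpha L$, the accuracy at which first-order methods stop being efficient.

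# Appendices

Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth nonincreasing function. It equals $1$ on $(-\infty,1]$, is positive on $(-\infty,2)$, and vanishes on $[2,\infty)$.

## A Proof of Theorem 1

Let $\varepsilon_0$ bound the errors, and let $\hat g$ be the computed value of $g_0(z_t)$. Put $v=g_\alpha(z_{t+1/2})$ and $e=\|\hat g-g_0(z_{t+1/2})\|$. By (2),
$$e\le\varepsilon_0+L\eta\|\hat g\|\le\varepsilon_0+\tfrac13\|v\|+\tfrac13e,$$
so $e\le\frac32\varepsilon_0+\frac12\|v\|$. Applying $\alpha$-MVI at $z_{t+1/2}$ and then (2), we get
$$\langle v,z_t-z^*\rangle\ge\eta\langle v,\hat g\rangle\ge\tfrac\eta2\|v\|(\|v\|-3\varepsilon_0).$$
Hence
$$\|z_t-\tfrac\eta2v-z^*\|^2\le\|z_t-z^*\|^2-\tfrac{\eta^2}4\|v\|(\|v\|-6\varepsilon_0).$$
If $\varepsilon_0=0$, sum over $t$ and use $\|\nabla f(z_{t+1/2})\|\le\kappa\|v\|$. This proves the first claim.

For the second, suppose $\|z_t-z^*\|\le D$ and $\|\nabla f(z_{t+1/2})\|>\epsilon$. Then $\|v\|>\epsilon/\kappa\ge12\varepsilon_0$. The step $-\frac\eta2v$ therefore reduces the distance to $z^*$ by at least $\eta^2\epsilon^2/(16\kappa^2D)$. The error in $v$ adds at most $\eta\varepsilon_0/2$, which is at most half of this amount. So there are at most $32\kappa^2D^2/(\eta^2\epsilon^2)=288\kappa^4L^2D^2/\epsilon^2$ such steps before an $\epsilon$-stationary point occurs. ∎

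## B A cone with a hidden channel

Write $w=(w_1,\bar w)\in\mathbb R\times\mathbb R^k$, and let $u$ be a unit vector orthogonal to $e_1=(1,0)$.

**Lemma B.1.** *There is an absolute constant $a_0$ such that, for every $k$, $u$ and $0<\delta\le1$, there is a smooth function $G(\sigma,w)$ with the following properties.*

1. *$G$ has period $4$ in $\sigma$ and vanishes for $\|w\|\ge20$. Its derivatives of order at most $2$ are bounded by $C$, and those of order at most $5$ by $C\delta^{-C}$.*
2. *If $|\sigma|\le1$ and $a\ge a_0$, then*
$$\|w-\nabla_wG+a\nabla_w\partial_\sigma G\|\ge1$$
*for all $w$ outside $E_u:=\{\|w\|\le20,\ \langle u,w\rangle\ge1\}$.*
3. *There is a $C^1$ function $G^\circ$, independent of $u$ and $\delta$, such that $\|j^1(G-G^\circ)\|\le C\delta$ wherever $\langle u,w\rangle\le\|\bar w\|/8$.*

*Proof.* Fix a smooth convex function $H$ with $H(\tau)=0$ for $\tau\le\frac14$ and $H(\tau)=4\tau-2$ for $\tau\ge\frac34$. Set
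$$\rho=\sqrt{\|w\|^2+\delta^2},\qquad \tau=\frac{\langle u,w\rangle+\delta}\rho,\qquad \psi=\rho H(\tau),$$
$$I(w)=\int_0^{w_1}\psi(t,\bar w)\,dt,\qquad q=w_1\rho-I.$$
For $|\sigma|\le2$ define
$$G(\sigma,w)=\chi(|\sigma|)\,\chi(\|w\|/10)\,\big(q(w+\sigma e_1)-50\sigma\big),$$
and extend periodically. Define $G^\circ$ in the same way, with $w_1\|w\|$ in place of $q$.

*Property 1.* We have $\|\nabla^j\rho\|,\|\nabla^j\psi\|\le C\rho^{1-j}$ for $j\le5$. Also, $\psi$ vanishes unless $\rho\le4(\|\bar w\|+\delta)$, while always $\rho\ge(\|\bar w\|+\delta)/\sqrt2$. Therefore
$$\|\nabla^jI\|\le C(\|\bar w\|+\delta)^{2-j},\qquad\|\nabla^j(w_1\rho)\|\le C\rho^{2-j}\qquad(j\le5). \tag{6}$$
This gives property 1.

*Property 3.* On bounded sets, $w_1\rho$ and $w_1\|w\|$ differ by $O(\delta)$ in value and gradient. Suppose $\langle u,w\rangle\le\|\bar w\|/8$. If $\|\bar w\|>8\delta$, then $\tau<\frac14$ on the whole line $\mathbb R\times\{\bar w\}$, so $j^1I=0$ there. Otherwise $j^1I=O(\delta)$ on that line by (6).

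*Property 2.* Let $q_1=\partial q/\partial w_1=\rho+w_1^2/\rho-\psi$. Put $\omega=w/\rho$ and $J=\tau H'(\tau)-H(\tau)$, which is nonnegative by convexity. Then
$$\nabla q_1=(1-\omega_1^2+J)\,\omega+2\omega_1e_1-H'(\tau)\,u. \tag{7}$$

We claim that $\|\nabla q_1\|$ is bounded below by an absolute constant. It is a continuous function, independent of $k$, of four numbers: $\omega_1$, $\langle u,\omega\rangle$, the norm of the rest of $\omega$, and $\delta/\rho$. These range over a compact subset of the unit sphere of $\mathbb R^4$ if we allow $\delta/\rho=0$. So it suffices to show that (7) never vanishes on that set.

At a zero, the first coordinate gives $(3-\omega_1^2+J)\omega_1=0$, so $\omega_1=0$. Then $\omega=tu$ with $t=H'(\tau)/(1+J)\in[0,1]$. It follows that $\tau=t+\sqrt{1-t^2}\ge1$. But then $H'(\tau)=4$ and $J=2$, so $t=4/3$, a contradiction. This proves the claim.

Now let $|\sigma|\le1$ and $\tilde w=w+\sigma e_1$. For $\|w\|\le10$ we have $\nabla_w\partial_\sigma G=\nabla q_1(\tilde w)$, and property 2 follows from the claim when $a_0$ is large. For $\|w\|\ge20$ it is immediate.

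It remains to treat $10\le\|w\|\le20$ with $\langle u,w\rangle<1$. Here $\tau(\tilde w)\le\frac29$, so $H'=J=0$. By (7), $\|\nabla q_1(\tilde w)\|\le3$ and $\langle\nabla q_1(\tilde w),\tilde w\rangle\ge\|\tilde w\|-1$. Hence
$$\langle\nabla q_1(\tilde w),w\rangle\ge\|w\|-5\ge\|w\|/2 .$$
Write $\chi_2(r)=\chi(r/10)$. We have $\partial_\sigma G=\chi_2\cdot(q_1(\tilde w)-50)$ and $q_1(\tilde w)\le44$. So the radial component of $w-\nabla_wG+a\nabla_w\partial_\sigma G$ is at least
$$10-C(\chi_2+|\chi_2'|)+a(\tfrac12\chi_2+|\chi_2'|).$$
This is at least $10$ when $a_0$ is large. ∎

## C The hard games

Fix $f_0=Q+h_0\in\mathcal G(R)$, an integer $k$, a vector $u$ as above, and $0<\delta\le1/(4R^2)$. In this appendix $L=CR^4$ for a sufficiently large $C$, and $0<\alpha\le1/L$. General parameters are recovered by scaling in Appendix D.

We choose parameters in the order
$$\theta,\ K_0,\ K_1,\ \gamma,\ K_2,\ \gamma_1,\ K_3,\ T .$$
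Each of them, and its reciprocal, is bounded by a fixed polynomial in $R$, $1/\alpha$ and $k$. They depend only on $R,d,\alpha,k$. The letter $P$ denotes such a polynomial bound. It depends only on parameters already chosen, and never on $T$.

Mollification uses a product kernel, so its derivatives of fixed order are polynomially bounded in the dimension and the inverse radius.

### C.1 Making both players move

Let $x=(x_0,x_1,x_2)$ and $y=(y_0,y_1,y_2)$. Here $z_0=(x_0,y_0)$ is the variable of $f_0$, and the other four blocks lie in $\mathbb R^{k+1}$. Each player thus has dimension $m=d+2k+2$.

Let $h_0^\delta$ be the mollification of $h_0$ at radius $\delta$. Put $f_0^\delta=Q+h_0^\delta$ and $\sigma=f_0^\delta(z_0)/\theta$, and define
$$h_1(z)=h_0^\delta(z_0)+\theta^2\chi\Big(\frac{\|z_0\|}{2R}\Big)\sum_{i=1,2}\Big[G\Big(2i+\sigma,\frac{y_i}\theta\Big)-G\Big(2i-\sigma,\frac{x_i}\theta\Big)\Big]. \tag{8}$$
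We have $\|\nabla h_0^\delta\|\le R^2$ and $\|\nabla h_0^\delta-\nabla h_0\|\le1/(4R)$. For $\theta\le1$, the second term of (8) has gradient at most $C\theta R^2$ and Hessian at most $CR^4$. We fix $L$ so that $\|\nabla^2h_1\|\le L-5$, and require $C\theta R^2\le1/(4R)$.

The exceptional sets are
$$E_0=\{z:\|\nabla f_0(z_0)\|\le1/(2R)\},\qquad E_1=\{z:\text{one of }x_1,x_2,y_1,y_2\text{ lies in }\theta E_u\}.$$

**Lemma C.1.** *For a sufficiently small inverse-polynomial $\theta$, the competitive gradient of $Q+h_1$ satisfies $\|v_x\|,\|v_y\|\ge\theta/2$ at every $z\notin E_0\cup E_1$ with $\|z_0\|<2R$.*

*Proof.* The map $f(x,y)\mapsto-f(y,x)$ exchanges $v_x$ and $v_y$ and preserves the form of (8). So it suffices to treat $v_y$. By (4) and $\alpha L\le1$, it is enough to show that $\|\nabla_y\Psi\|\ge\theta$ for the game $f_1=Q+h_1$.

In the region considered, $\nabla_{z_0}f_1=\Theta\,\nabla f_0^\delta$, where
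$$\Theta=1+\theta\sum_i\big[\partial_\sigma G(2i+\sigma,y_i/\theta)+\partial_\sigma G(2i-\sigma,x_i/\theta)\big]\in[\tfrac12,2].$$
The gradients $\nabla_{x_1}f_1$ and $\nabla_{x_2}f_1$ do not depend on $y_1,y_2$. Hence, for $i=1,2$ and $w=y_i/\theta$,
$$-\nabla_{y_i}\Psi=\theta\,\big(w-\nabla_wG+a\nabla_w\partial_\sigma G\big)(2i+\sigma,w),\qquad a=\frac{\alpha\Theta\|\nabla_{x_0}f_0^\delta\|^2}{\theta}.$$
For one of the two values of $i$, the number $2i+\sigma$ lies in $[-1,1]$ modulo $4$. If $a\ge a_0$, Lemma B.1(2) finishes the proof.

Otherwise $\|\nabla_{x_0}f_0^\delta\|\le C\sqrt{\theta/\alpha}$, and we use the block
$$-\nabla_{y_0}\Psi=-\Theta\nabla_{y_0}f_0^\delta+\alpha\sum_{j=0}^2\nabla^2_{y_0x_j}f_1\,\nabla_{x_j}f_1 .$$
The term $j=0$, including the factor $\alpha$, is at most $C\sqrt{\theta/\alpha}$. For $j=1,2$ the matrix vanishes unless $\|x_j\|\le20\theta$, in which case $\|\nabla_{x_j}f_1\|\le C\theta$. Finally, $\|\nabla f_0^\delta\|\ge1/(4R)$ outside $E_0$. Thus
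$$\|\nabla_{y_0}\Psi\|\ge\frac1{8R}-C\sqrt{\theta/\alpha}\ge\theta. \qquad∎$$

### C.2 A distant saddle point

**Cutoffs for the exceptional sets.** Let $\beta_0(z_0)$ be the mollification, at radius $1/(8R^2)$, of the indicator of $\{\|\nabla f_0\|\le3/(4R)\}$. It equals $1$ on $E_0$ and vanishes near every point with $\|\nabla f_0\|\ge1/R$. Fix a polynomial bound $P_0\ge\sup\|\nabla\beta_0\|$. Also put
$$\beta(w)=\chi(\|w\|/20)\big(1-\chi(2\langle u,w\rangle)\big),\qquad\beta_x=\sum_{i=1,2}\beta(x_i/\theta),\qquad\beta_y=\sum_{i=1,2}\beta(y_i/\theta).$$
Then $\beta_x+\beta_y\ge1$ on $E_1$.

Set $K_0=(R^2+1)^2+1$, and choose $K_1$ so that
$$K_0+2K_0P_0(r+R^2+1)\le\tfrac1{16}r^2+\tfrac12K_1\qquad\text{for all }r\ge0. \tag{9}$$
Define $\nu=\theta/(8\sqrt m)$ and $\bar\nu=4\sqrt{K_1}+R^2+1$.

**Slow variables.** Let $\zeta=(\xi,\xi')\in\mathbb R^\ell\times\mathbb R^\ell$, where $\ell>8m^2$. No bound in this appendix depends on $\ell$. Fix a unit vector $b\in\mathbb R^\ell$, and write $s=\langle b,\xi\rangle$, $s'=\langle b,\xi'\rangle$ and $\zeta^*=(b,b)$. Define
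$$h(z,\zeta)=\chi(\|\zeta\|/\gamma)\,\big[h_1(z)-s\,(K_0\beta_0+K_1\beta_x)+s'\,(K_0\beta_0+K_1\beta_y)\big].$$
Choose $\gamma\le1/10$ so small that:

- $8\gamma^2\bar\nu\le\nu$;
- the part of $h$ that involves $\beta_0,\beta_x,\beta_y$ has gradient and Hessian in $z$ of norm at most $\theta/(8\bar\nu)$.

The second condition can be met because $|s|,|s'|\le2\gamma$ on the support of $h$.

Next, let $\varrho=\sqrt{s^2+s'^2}$ and $\vartheta(\varrho)=1-\chi(\varrho/\gamma_1)$, where $\gamma_1\le\frac14$. For a large absolute constant $C_1$, put
$$\Lambda(\zeta)=Q(\zeta)-\chi(\|\zeta\|/C_1)\,\vartheta(\varrho)\,(s-s'),$$
$$\mu(\zeta)=\langle\nabla_\xi\Lambda,\xi-b\rangle-\langle\nabla_{\xi'}\Lambda,\xi'-b\rangle .$$

**Lemma C.2.** *At each $\zeta$, either $\Lambda=Q(\,\cdot-\zeta^*)$ in a neighborhood, or*
$$\mu(\zeta)\ge\tfrac12\|\zeta\|^2-C\gamma_1. \tag{10}$$
*Inequality (10) holds whenever $\|\zeta\|\le\frac12$. Moreover, $\Lambda(b,\xi')<0=\Lambda(b,b)<\Lambda(\xi,b)$ for $\xi,\xi'\ne b$.*

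*Proof.* The gradient of $\Lambda-Q$ is bounded by a constant independent of $C_1$ and $\gamma_1$. This gives (10) for $\|\zeta\|\ge C_1$ when $C_1$ is large.

Let $\|\zeta\|<C_1$. If $\varrho>2\gamma_1$, then $\Lambda=Q(\zeta)-(s-s')=Q(\zeta-\zeta^*)$ nearby. In that case $\mu=\|\zeta-\zeta^*\|^2$, which satisfies (10) when $\|\zeta\|\le\frac12$.

If $\varrho\le2\gamma_1$, put $F=\vartheta(\varrho)(s-s')$. Then
$$\mu=\|\zeta\|^2-s-s'+(1-s)F_s-(1-s')F_{s'}\ge\|\zeta\|^2+F_s-F_{s'}-C\gamma_1 .$$
Since $F_s-F_{s'}=2\vartheta+\vartheta'(\varrho)(s-s')^2/\varrho\ge0$, we get (10).

Finally, $\Lambda(\xi,b)=\frac12\|\xi-b\|^2$ when $\|(\xi,b)\|\le C_1$. Otherwise $\Lambda(\xi,b)\ge\frac12\|\xi\|^2-\|\xi\|-\frac32>0$. The other inequality follows from $\Lambda(\xi',\xi)=-\Lambda(\xi,\xi')$. ∎

**The stretched game.** The minimizer controls $(x,T\xi)$ and the maximizer controls $(y,T\xi')$. In the variable $Z=(z,T\zeta)$, set
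$$f_2(Z)=Q(z)+h(z,\zeta)+K_2\Lambda(\zeta),\qquad Z^*=(0,T\zeta^*).$$
For a game $f$ in this variable, write $\mathcal M_f(Z)=\langle g_\alpha(Z),Z-Z^*\rangle$.

Let $v=v(z,\zeta)$ be the competitive gradient of the game $Q+h(\cdot,\zeta)$, with $\zeta$ frozen. Define
$$S=\langle\nabla_\xi h-\alpha\nabla^2_{\xi y}h\,v_y,\ \xi-b\rangle+\langle-\nabla_{\xi'}h+\alpha\nabla^2_{\xi'x}h\,v_x,\ \xi'-b\rangle,$$
$$\mathcal M_\infty=\langle v,z\rangle+S+K_2\mu .$$
We will see in (15) that $\mathcal M_\infty$ is the limit of $\mathcal M_{f_2}$ as $T\to\infty$. The next lemma shows that, for $\|\zeta\|\le2\gamma$, it can be negative only on
$$\Omega=\{\|\zeta\|\le\gamma/2,\ \ \|z\|^2\le8K_1,\ \ \|v_x\|\ge\theta/4,\ \ \|v_y\|\ge\theta/4\}.$$

**Lemma C.3.** *We can choose $K_2$, and then $\gamma_1$, so that*
$$K_2\gamma^2\ge1,\qquad K_2\gamma\ge1+\sup\|\nabla_\zeta h\|,\qquad CK_2\gamma_1\le\tfrac12, \tag{11}$$
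*where $C$ is the constant in (10), and so that for $\|\zeta\|\le2\gamma$,*
$$\mathcal M_\infty\ge\tfrac12+\tfrac18\|z\|^2-\tfrac12K_1\mathbf 1_\Omega .$$

*Proof.* We have $\|\nabla_zh\|\le R^2+1$ everywhere, and $\|\nabla_zh\|\le1$ for $\|z_0\|\ge2R$. By (2) and $\alpha L\le1$,
$$\|v\|\le\|z\|+R^2+1,\qquad\langle v,z\rangle\ge\tfrac12\|z\|^2-\|\nabla_zh\|\|z\|\ge\tfrac14\|z\|^2-\|\nabla_zh\|^2. \tag{12}$$
By (10) and the last condition of (11), it suffices to prove
$$\langle v,z\rangle+S+\tfrac12K_2\|\zeta\|^2\ge1+\tfrac18\|z\|^2-\tfrac12K_1\mathbf 1_\Omega. \tag{13}$$
For $\gamma/2\le\|\zeta\|\le2\gamma$, this follows from (12) and $|S|\le P(1+\|z\|)$ once $K_2$ is large. We fix such a $K_2$, and then $\gamma_1$, satisfying (11).

Now let $\|\zeta\|\le\gamma/2$. Since $\beta_x$ depends only on $x$ and $\beta_y$ only on $y$,
$$\begin{aligned}S&=(1-s)\big(K_0\beta_0+K_1\beta_x-\alpha K_0\langle\nabla_y\beta_0,v_y\rangle\big)+(1-s')\big(K_0\beta_0+K_1\beta_y-\alpha K_0\langle\nabla_x\beta_0,v_x\rangle\big)\\&\ge K_0\beta_0+\tfrac12K_1(\beta_x+\beta_y)-2K_0\|\nabla\beta_0\|\|v\|.\end{aligned}$$
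Together with (9) and (12), this gives
$$\langle v,z\rangle+S\ge1+\tfrac3{16}\|z\|^2-\tfrac12K_1+\tfrac12K_1(\beta_x+\beta_y).$$
This proves (13) on $\Omega$, on $E_1$, and for $\|z\|^2\ge8K_1$. Two more cases follow directly from (12).

- On $E_0$ we have $\beta_0=1$ and $\nabla\beta_0=0$, so $S\ge K_0$.
- For $\|z_0\|\ge2R$ we have $S\ge0$ and $\langle v,z\rangle\ge\frac14\|z\|^2-1\ge1+\frac18\|z\|^2$.

At every remaining point Lemma C.1 applies. By (3) and the choice of $\gamma$, the vector $v$ is within $\theta/4$ of the competitive gradient of $Q+h_1$. So the point lies in $\Omega$. ∎

**Comparison with the limit.** Let $V=(V_z,V_\xi,V_{\xi'})$ be the competitive gradient of $f_2$. In the variable $Z$, second derivatives of $f_2$ that involve one slow variable are $O(P/T)$. Those that involve two are $O(P/T^2)$. Hence (1) gives
$$\begin{aligned}V_z&=v+O(P\|V\|/T),\\ TV_\xi&=\nabla_\xi(h+K_2\Lambda)-\alpha\nabla^2_{\xi y}h\,v_y+O(P\|V\|/T),\\ TV_{\xi'}&=-\nabla_{\xi'}(h+K_2\Lambda)+\alpha\nabla^2_{\xi'x}h\,v_x+O(P\|V\|/T).\end{aligned} \tag{14}$$
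Since $\|V\|\le\|\nabla f_2\|\le P(1+\|z\|+\|\zeta\|)$, it follows that
$$|\mathcal M_{f_2}-\mathcal M_\infty|\le P(1+\|z\|^2+\|\zeta\|^2)/T. \tag{15}$$

Suppose $\|\zeta\|\ge2\gamma$, so that $h$ and all its derivatives vanish. In the first case of Lemma C.2, the mixed Hessian of $f_2$ is zero, and
$$\mathcal M_{f_2}=\|z\|^2+K_2\|\zeta-\zeta^*\|^2 .$$
In the second case, (10) and (11) give $\mathcal M_\infty\ge\frac12+\|z\|^2+\frac14\|\zeta\|^2$. Thus, for large $T$,
$$\mathcal M_{f_2}(Z)>0\qquad\text{whenever }\|\zeta\|\ge2\gamma\text{ and }Z\ne Z^*. \tag{16}$$

### C.3 Oscillations that restore $\alpha$-MVI

Let $j=(e,e')$ range over the $4m^2$ pairs of signed coordinate vectors of $\mathbb R^m$. Put $K_3=4K_1/(\alpha^2\nu)$, and define the smooth amplitudes
$$a_j=\sqrt{\frac{K_3}T}\ \chi\Big(\frac{2\|\zeta\|}\gamma\Big)\chi\Big(\frac{\|z\|^2}{8K_1}\Big)\Big(1-\chi\Big(\frac{\langle e,v_x\rangle}\nu\Big)\Big)\Big(1-\chi\Big(\frac{\langle e',v_y\rangle}\nu\Big)\Big).$$
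They are supported in the compact set $\Omega'=\{\|\zeta\|\le\gamma,\ \|z\|^2\le16K_1\}$ and have two further properties.

- Where $a_j\ne0$, both $\langle e,v_x\rangle$ and $\langle e',v_y\rangle$ lie in $[\nu,\bar\nu]$.
- At each point of $\Omega$, some $a_j$ equals $\sqrt{K_3/T}$. This holds because $\|v_x\|_\infty,\|v_y\|_\infty\ge2\nu$ there.

Choose orthonormal vectors $b_{ji}\perp b$ in $\mathbb R^\ell$, for all $j$ and $i=1,2$. Put $p_{ji}(\xi)=\langle b_{ji},\xi\rangle/(1-\langle b,\xi\rangle)$. Its gradient satisfies
$$\pi_{ji}:=\nabla p_{ji}(\xi)=\frac{b_{ji}+p_{ji}(\xi)\,b}{1-s},\qquad\langle\pi_{ji},\xi-b\rangle=0. \tag{17}$$
The same holds for $\pi'_{ji}:=\nabla p_{ji}(\xi')$, with $\xi',s'$ in place of $\xi,s$. Define the phases
$$\phi_{ji}=\langle e,x\rangle+T\big(s+p_{ji}(\xi)+p_{ji}(\xi')\big),\qquad\phi'_{ji}=\langle e',y\rangle+T\big(s'+p_{ji}(\xi)+p_{ji}(\xi')\big).$$
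For a wavelength $\lambda>0$, let
$$c_{j1}=\cos\frac{\phi_{j1}}\lambda,\quad c_{j2}=\cos\frac{\phi_{j2}}\lambda,\quad c'_{j1}=\cos\frac{\phi'_{j1}}\lambda,\quad c'_{j2}=\sin\frac{\phi'_{j2}}\lambda .$$
The two phase differences agree: $\Delta:=(\phi_{j1}-\phi_{j2})/\lambda=(\phi'_{j1}-\phi'_{j2})/\lambda$. The sum-to-product formulas therefore give
$$\sum_{i=1,2}(c_{ji}^2+c_{ji}'^2)\ge(1-|\cos\Delta|)+(1-|\sin\Delta|)\ge\tfrac12. \tag{18}$$
The hard game is
$$f=f_2+W,\qquad W=-\lambda^2\sum_{j,i}a_j(c_{ji}+c'_{ji}).$$

**Lemma C.4.** *Take $T$ to be a sufficiently large polynomial, and $\lambda=(\delta/T)^{C_2}$ for a large absolute constant $C_2$. Then:*

1. *$f\in\mathcal C_\alpha(L-1,\sqrt2\,T)$, with saddle point $Z^*$;*
2. *$\mathcal M_f\ge\frac14+\frac1{16}\|z\|^2$ for $\|\zeta\|\le2\gamma$;*
3. *$\|j^1W\|\le\delta/T$ and $\|\nabla^3f\|\le(T/\delta)^C$.*

*Proof.* We take $T$ larger than all earlier polynomial bounds. The derivatives of $h$ up to order $5$ are at most $(T/\delta)^C$. By (2), the same is true of the derivatives of $v$ and $a_j$ up to order $3$ on $\Omega'$. Differentiating $W$ gives item 3, and also
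$$\nabla^2W=\sum_{j,i}a_j\big(c_{ji}\nabla\phi_{ji}\nabla\phi_{ji}^\top+c'_{ji}\nabla\phi'_{ji}\nabla\phi_{ji}'^\top\big)+O\big(\lambda(T/\delta)^C\big).$$
The sum has norm $O(P/\sqrt T)$. Its mixed block is
$$B_1=\sum_{j,i}a_j\left[c_{ji}\binom{e}{b+\pi_{ji}}\binom{0}{\pi'_{ji}}^{\!\top}+c'_{ji}\binom{0}{\pi_{ji}}\binom{e'}{b+\pi'_{ji}}^{\!\top}\right].$$
Let $A_1$ be the antisymmetric matrix built from $B_1$, and let $A_2$ be that of $f_2$.

*Second-order expansion.* We work on $\Omega'$, where $\|Z-Z^*\|=O(T)$ and $\|\nabla f_2\|\le P$. By (3), dropping $\nabla W$ and the remainder in $\nabla^2W$ changes $\mathcal M_f$ by $O(1/T)$ when $C_2$ is large.

Put $\mathcal R=(I+\alpha A_2)^{-1}$ and $r=\mathcal R^\top(Z-Z^*)$. Expand $(I+\alpha A_2+\alpha A_1)^{-1}$ to second order in $A_1$. By (2), the remainder has norm at most $\|A_1\|^3$. This gives
$$\mathcal M_f=\mathcal M_{f_2}+\alpha\langle V,A_1r\rangle-\alpha^2\langle\mathcal RA_1V,A_1r\rangle+O(P/\sqrt T). \tag{19}$$

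Call a vector *slow* if its $z$-component is zero. On slow vectors $A_2=O(P/T)$, so $\mathcal R$ and $\mathcal R^\top$ act on them as $I+O(P/T)$. Let $\hat v=(v,0)$ and $\hat\zeta=(0,\zeta-\zeta^*)$. Using (14), we get
$$V=\hat v+O(P/T),\qquad r=T\hat\zeta+O(P).$$
By (17), both $A_1\hat v$ and $A_1\hat\zeta$ are slow. Their $(\xi,\xi')$-components are
$$A_1\hat v:\ \Big(\sum a_jc'_{ji}\langle e',v_y\rangle\pi_{ji},\ -\sum a_jc_{ji}\langle e,v_x\rangle\pi'_{ji}\Big),$$
$$A_1\hat\zeta:\ \Big(-(1-s')\sum a_jc'_{ji}\pi_{ji},\ (1-s)\sum a_jc_{ji}\pi'_{ji}\Big).$$
In particular $\langle\hat v,A_1\hat\zeta\rangle=0$, so the first-order term of (19) is $O(P/\sqrt T)$. Hence
$$\mathcal M_f=\mathcal M_{f_2}-\alpha^2T\langle A_1\hat v,A_1\hat\zeta\rangle+O(P/\sqrt T). \tag{20}$$

*Sign of the second-order term.* By (17), the Gram matrix of the $\pi_{ji}$ is $(I+pp^\top)/(1-s)^2$, where $p=(p_{ji}(\xi))$ has $\|p\|\le2\gamma$. The analogous statement holds for the $\pi'_{ji}$. Using $|s|,|s'|\le\frac1{10}$, then $8\gamma^2\bar\nu\le\nu$ and (18), we obtain
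$$-\langle A_1\hat v,A_1\hat\zeta\rangle\ge\tfrac12(\nu-4\gamma^2\bar\nu)\sum_{j,i}a_j^2(c_{ji}^2+c_{ji}'^2)\ge\frac\nu8\sum_ja_j^2 .$$
So the middle term of (20) is nonnegative on $\Omega'$. On $\Omega$ it is at least $\alpha^2\nu K_3/8=K_1/2$.

*Conclusion.* Outside $\Omega'$ we have $f=f_2$. Lemma C.3, (15) and (20) now give item 2 for large $T$. Together with (16), this proves strict $\alpha$-MVI.

Both $h$ and $W$ vanish when $\xi=b$ or $\xi'=b$. So $Z^*$ is a strict global saddle point by Lemma C.2. Finally, the $zz$-block of $\nabla^2f_2$ has norm at most $L-3$. The other blocks together, and $\nabla^2W$, have norm at most $1$ each. This proves item 1. ∎

## D Proof of Theorem 2

We first work with the parameters of Appendix C, the radius $\sqrt2\,T$, and the accuracy $1/(3T)$. We may assume that the given algorithm never repeats a query.

**Visible points.** Call $Z$ *generic* for $(u,b)$ if both of the following hold:

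- $\langle u,w\rangle\le\|\bar w\|/100$ for each $w\in\{x_1,x_2,y_1,y_2\}$;
- either $\|\zeta\|>2C_1$, or $|s|,|s'|\le\gamma_1/2$.

Let $u$ and $b$ be uniform on their unit spheres. By the standard bound on spherical caps, a fixed point fails to be generic with probability at most
$$4e^{-k/20000}+4e^{-\ell\gamma_1^2/(32C_1^2)}.$$
Choose $k=O(\log N)$, and after the parameters of Appendix C a polynomial $\ell$, so that this is at most $1/(100N)$.

Call $Z$ *visible* if it is generic and $\|\nabla f_0(z_0)\|>1/R$. Near a visible point, $\beta_0,\beta_x,\beta_y$ vanish and $\Lambda=Q$. Thus
$$f_2=Q(z)+\chi(\|\zeta\|/\gamma)h_1(z)+K_2Q(\zeta).$$
If $\|\zeta\|\le\gamma$, then $\|\nabla_{z_0}f_2\|\ge1/(2R)$. Otherwise $\|\nabla_\zeta f_2\|\ge1$ by (11). In both cases the gradient of $f_2$ in the variable $Z$ has norm at least $1/T$. By Lemma C.4(3),
$$\|\nabla f\|\ge\frac3{4T}\qquad\text{at visible points}. \tag{21}$$

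Let $h_1^\circ$ be (8) with $h_0,f_0,G^\circ$ in place of $h_0^\delta,f_0^\delta,G$. Define the *null game*
$$f^\circ=Q(z)+\chi(\|\zeta\|/\gamma)h_1^\circ(z)+K_2Q(\zeta).$$
It does not depend on $u$, $b$ or $\delta$, and $j^1f^\circ$ can be computed with one query to $f_0$.

Let $\Delta_\delta=j^1(f-f^\circ)$ at visible points, and $\Delta_\delta=0$ elsewhere. Lemma B.1(1,3) and Lemma C.4(3) give
$$\|\Delta_\delta\|\le P\delta,\qquad\Delta_\delta=0\ \text{ outside }U:=\{\|\zeta\|<2\gamma\}. \tag{22}$$

**Setting (b).** To solve $f_0$, run the algorithm on the null game and inspect the $z_0$-components of its queries. Let $\mathsf p$ be the probability that one of them solves $f_0$.

This run is independent of $(u,b)$. So for some $(u,b)$, all queries are visible with probability at least $0.99-\mathsf p$. Take $\delta=\varsigma/P$, with $P$ large enough that $\|\Delta_\delta\|\le\varsigma$. An inexact oracle for $f$ may then answer $j^1f^\circ$ at every visible point.

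By (21), the algorithm fails on $f$ with probability at least $0.99-\mathsf p$. Hence $\mathsf p\ge0.74$. By Lemma C.4(3), the Hessian of $f$ is Lipschitz with constant $(T/\varsigma)^C$. The reduction uses no randomness of its own.

**Masks.** For setting (a), consider the functions
$$M(Z)=\chi(\|\zeta\|/\gamma)\,e^{-\|Z\|^2}\,\mathfrak p(Z),$$
where $\mathfrak p$ is a polynomial of degree at most $2N$. We call them masks. They vanish to all orders outside $U$.

At any $N$ distinct points $Z_1,\dots,Z_N$ of $U$, the vectors $j^1M(Z_i)$ can be prescribed arbitrarily. To see this, use the polynomials $\prod_{i'\ne i}\|Z-Z_{i'}\|^2$ multiplied by affine functions.

Call $M$ *admissible* if the coefficients of $\mathfrak p$ lie below a threshold that guarantees
$$f+M\in\mathcal C_\alpha(L,\sqrt2\,T)\qquad\text{and}\qquad\|\nabla M\|\le\frac1{4T}.$$
By (3) and Lemma C.4(1,2), there is such a threshold that is independent of $f_0,u,b,\delta$. By (21), no visible point is $1/(3T)$-stationary for $f+M$ when $M$ is admissible.

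**Setting (a), deterministic algorithms.** Run the algorithm on the null game, and suppose that no query solves $f_0$. Choose $(u,b)$ so that all queries are visible. Choose a mask with $j^1M=-\Delta_\delta$ at all queries, depending linearly on these data. By (22), this is possible, and the mask is admissible for small $\delta$. On $f+M$ the algorithm receives the same answers as on the null game, so it fails. This is a contradiction.

**Setting (a), randomized algorithms.** Give $\mathfrak p$ independent centered Gaussian coefficients, with a positive variance so small that $M$ is admissible with probability at least $0.99$. To solve $f_0$, run the algorithm with the oracle $j^1(f^\circ+M)$. Call this the *null run*, and let $\mathsf p$ be the probability that it solves $f_0$. As before, fix $(u,b)$ so that all its queries are visible with probability at least $0.99-\mathsf p$.

Consider a second run with the oracle $j^1(f^\circ+M)+\Delta_\delta$. We claim that the total variation distance between the two transcripts tends to $0$ as $\delta\to0$.

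Condition on the algorithm's seed and its first $i-1$ answers. These determine the queries $Z_1,\dots,Z_i$. In either run, the conditional law of $\mathfrak p$ is its Gaussian prior conditioned on $j^1M(Z_1),\dots,j^1M(Z_{i-1})$. There are two cases.

- If $Z_i\notin U$, the next answer is deterministic and is the same in both runs.
- If $Z_i\in U$, the next answer is Gaussian. Its covariance is the same in both runs, does not depend on $\delta$, and is nonsingular by the interpolation property. The two means differ by a linear function of $\Delta_\delta(Z_1),\dots,\Delta_\delta(Z_i)$ whose coefficients do not depend on $\delta$.

By (22), the distance between the two conditional laws tends to $0$ for every history. The distance between the transcripts is at most the sum over $i\le N$ of the expectations of these conditional distances under the null run. The null run does not depend on $\delta$, so bounded convergence proves the claim.

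For small $\delta$, all queries of the second run are therefore visible with probability at least $0.98-\mathsf p$. On that event, the second run is exactly the run on $f+M$. So with probability at least $0.97-\mathsf p$, the mask is admissible and the algorithm fails on $f+M$. This probability is at most $1/4$, which gives $\mathsf p\ge0.72$.

**Scaling.** Now let $\alpha,L,D$ be arbitrary. Apply the construction with
$$L'=CR^4,\qquad\alpha'=\frac{\min(1,\alpha L)}{L'},\qquad D'=\sqrt2\,T .$$
Replace each game $f$ by
$$\tilde f(Z)=\frac{\alpha'}\alpha\Big(\frac D{D'}\Big)^2f\Big(\frac{D'}DZ\Big).$$
At corresponding points $\alpha\tilde A=\alpha'A$, so this maps $\mathcal C_{\alpha'}(L',D')$ into $\mathcal C_\alpha(L,D)$.

The accuracy $1/(3T)$ becomes $LD\cdot\alpha'/(3\alpha LD'T)$. Oracle errors of size $\varsigma$ become at most $\varsigma LD^2$ in the value and $\varsigma LD$ in the gradient. The Lipschitz constant of the Hessian is multiplied by at most $D'L/D$.

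Finally, $\alpha L$, $1/\alpha'$, $T$ and the dimension are all polynomial in $\Gamma R\log N$. The theorem follows for a sufficiently large $C_0$. ∎

## E Proof of Theorem 3

We use the following known result.

**Theorem E.1** (Bernasconi et al., 2026, Theorem 6.1). *For some $\epsilon_d=1/\mathrm{poly}(d)$, the following problem requires $2^{d^{\Omega(1)}}$ queries to $\varphi$ and $\nabla\varphi$. Given $\varphi:[0,1]^d\times[0,1]^d\to[-1,1]$ such that $\varphi$ and $\nabla\varphi$ are $1$-Lipschitz, find $(x,y)$ with*
$$-\partial_{x_i}\varphi(x,y)\,(t-x_i)\le\epsilon_d,\qquad\partial_{y_i}\varphi(x,y)\,(t-y_i)\le\epsilon_d\qquad\text{for all }i\text{ and }t\in[0,1]. \tag{23}$$

Their proof is a deterministic black-box reduction with polynomial overhead. It starts from the problem of finding a fixed point, to small constant accuracy in $\ell_\infty$, of a $2$-Lipschitz self-map of a cube.

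Babichenko (2016) proves that, for some constant accuracy and some constant Lipschitz bound $C$, this fixed point problem requires exponentially many queries even for bounded-error randomized algorithms. Replacing a map $F$ by $(1-1/C)\,\mathrm{id}+F/C$ makes it $2$-Lipschitz. Hence Theorem E.1 also holds for randomized algorithms with success probability $2/3$.

**Lemma E.2.** *Solving $\mathcal G(R)$ with probability $2/3$ requires $\exp(R^{\Omega(1)})$ first-order queries.*

*Proof.* Let $\varphi$ be as in Theorem E.1, and put $\tau=\min(\epsilon_d,1)/10$. Take a smooth $\Sigma:\mathbb R\to[0,1]$ with $\Sigma(t)=t$ on $[\tau,1-\tau]$, $0\le\Sigma'\le1$ and $|\Sigma''|\le C/\tau$. Let $\Pi$ be the projection onto $[3\tau,1-3\tau]$. Applying both maps coordinatewise, define
$$\tilde f(z)=\tau\varphi(\Sigma z)+Q(z-\Pi z).$$

Suppose $\|\nabla\tilde f(z)\|\le\tau^2$. Then each coordinate of $z-\Pi z$ is at most $2\tau$ in absolute value. So $z\in[\tau,1-\tau]^{2d}$, and
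$$|\tau\,\partial_{x_i}\varphi(z)+x_i-\Pi x_i|\le\tau^2 .$$
Thus $\partial_{x_i}\varphi>\tau$ forces $x_i<3\tau$, and $\partial_{x_i}\varphi<-\tau$ forces $x_i>1-3\tau$. The same holds for $y_i$ with the signs reversed. Therefore $z$ satisfies (23).

The function $\tilde h=\tilde f-Q$ has a $C$-Lipschitz gradient of norm at most $C\sqrt d$, and $|\tilde h(z)|\le C(d+\sqrt d\|z\|)$. Put
$$h_0=\chi\big(\|z\|/(C_3\sqrt d)\big)\,\tilde h .$$
Then $\nabla h_0$ is $C$-Lipschitz and has norm at most $C\sqrt d$, with $C$ independent of $C_3\ge1$. For a large absolute constant $C_3$, it follows that $\|\nabla(Q+h_0)\|\ge1$ wherever $\|z\|\ge C_3\sqrt d$.

So $Q+h_0\in\mathcal G(R)$ for every $R\ge Cd/\tau^2$, and each of its solutions satisfies (23). A query to this game costs one query to $\varphi$ and one to $\nabla\varphi$. The lemma now follows from Theorem E.1. ∎

*Proof of Theorem 3.* Put $R=(LD/\epsilon)^{1/(3C_0)}$. Since $\Gamma\ge2$, a large constant $C$ in the hypothesis ensures that $R\ge\Gamma$ and that $R$ exceeds any required absolute constant. We may assume $N\ge3$.

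If $\log N>R$, the bound holds. Otherwise
$$(\Gamma R\log N)^{C_0}\le R^{3C_0}=LD/\epsilon,$$
so Theorem 2 applies. Lemma E.2 then gives $N\ge\exp(R^{\Omega(1)})=\exp((LD/\epsilon)^{\Omega(1)})$. ∎
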